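\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\la}[1]{\langle #1\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{\Large Can the Approximation Error Be Beaten? Sharp Exponents for Regularized Least Squares on Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Joseph and Rajan bound the error of Tikhonov regularization for statistical inverse problems on a $q$-uniformly convex Banach space by the sum of a sample error and an approximation error. We determine how much this splitting can lose on an individual problem with squared loss and bounded data. Let the regularization parameter be deterministic and at least a large constant divided by the sample size. If $q>2$, assume also that the complexity exponent is below two and that the conditional noise variance is bounded below. We prove that the approximation error is then at most a constant times the $\theta$-th power of the error of the estimator, measured in $q$-th mean. Here $\theta=1/q$ in general, and $\theta=\min\{1,r/2,4/r\}$ in closed subspaces of $L^r$. Whenever $\theta<1$, examples show that it cannot be increased. Under these assumptions, the splitting is therefore sharp up to a constant for every problem in $\ell^r$ exactly when $2\le r\le4$. For every other $r\in(1,\infty)$ there is a fixed problem on which the estimator converges polynomially faster than the sum of the two errors, even when that sum is minimized over the parameter.

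\medskip
\noindent\textbf{Keywords:} Reproducing kernel Banach space $\cdot$ Inverse problem $\cdot$ Statistical learning $\cdot$ Lower bound $\cdot$ Regularization

\section{Introduction}

An ill-posed linear equation $Au=g$ is usually solved by replacing it with a family of stable problems, indexed by a parameter $\lambda>0$. The error is then split into two parts. One is the error that regularization causes on exact data, and the other is the effect of the noise. If the noise is chosen adversarially from a ball, the first part is a lower bound for the worst-case error, since the noise may be zero.

In a statistical inverse problem the data are $m$ independent pairs $z=\{(x_i,y_i)\}$ with a distribution $\rho$. Let $u_\rho$ minimize the risk, and let $u_z^\lambda$ and $u_\rho^\lambda$ be the Tikhonov solutions computed from $z$ and from $\rho$. The splitting, which is standard in learning theory \cite{CZ}, reads
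\begin{equation}\label{split}
\|u_z^\lambda-u_\rho\|\le\|u_z^\lambda-u_\rho^\lambda\|+\|u_\rho^\lambda-u_\rho\|.
\end{equation}
Joseph and Rajan \cite{JR} use it on $q$-uniformly convex Banach spaces, extending the work of Sheng and Ye \cite{SY} on the direct problem. They estimate the first term, the sample error, by covering numbers. They assume that the second term, the approximation error, is at most $c_\beta\lambda^\beta$. This gives the rate $O(\lambda^\beta)$ for a suitable $\lambda=\lambda(m)$, and they remark that their rate is not sharp. Their sequel \cite{JR2} changes the sample term and keeps the approximation term.

We ask how much would remain to be gained if both terms of \eqref{split} were known exactly. In particular, can the estimator be much closer to $u_\rho$ than $u_\rho^\lambda$ is? For the squared loss we prove
\[
\|u_\rho^\lambda-u_\rho\|\le C\big(\E\|u_z^\lambda-u_\rho\|^q\big)^{\theta/q}\qquad(\lambda\ge C_0/m).
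\]
For $q>2$ this requires a complexity exponent below two and non-degenerate noise; without these conditions we obtain an additional term. The exponent $\theta$ depends on the geometry of the space.
\begin{center}
\begin{tabular}{|l|c|}\hline
Space & $\theta$\\\hline
$q$-uniformly convex & $1/q$\\
$q$-uniformly convex and $\tau$-smooth, $1<\tau<2$ & $\tau/q$\\
closed subspace of $L^r$, $1<r<2$ & $r/2$\\
closed subspace of $L^r$, $2\le r\le4$ & $1$\\
closed subspace of $L^r$, $r>4$ & $4/r$\\\hline
\end{tabular}
\end{center}
Each exponent below one in this table is optimal for its class of spaces. The examples satisfy all hypotheses of \cite{JR}, do not depend on $m$, and work for all large $m$.

The closest earlier work consists of converse results. In Hilbert spaces they were obtained by Neubauer \cite{Ne} for deterministic noise and by Hohage and Weidling \cite{HW} for white noise. Li, Zhang and Lin \cite{LZL} proved saturation of kernel ridge regression under random design. These statistical arguments use the bias--variance identity for an estimator that is linear in the responses. In a Banach space the estimator is nonlinear, and even symmetric noise moves its mean. Flemming \cite{Fl} proved a converse result in Banach spaces for deterministic noise and skewed Bregman distances. Upper bounds in Bregman distance under random design are given in \cite{BBHR}. The minimax lower bounds of \cite{BM,WSH,RBHR} concern the worst member of a class, whereas our lower bounds hold for each individual problem.

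Section \ref{sec2} fixes the setting and the assumptions. Section \ref{sec3} states the results, and Section \ref{sec4} proves them. Section \ref{sec5} applies them to the example of \cite{JR}.

\section{Problem setting}\label{sec2}

We work in the setting of \cite{JR} with loss exponent $p=2$. Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$. Let $A$ be an injective linear map from a real Banach space $(B,\|\cdot\|)$ to the real functions on $X$.

We write $P$ for integration against $\rho$ and $P_m$ for the mean over the sample $z\in Z^m$. A function that depends on the sample is held fixed under $P$. Expectation over the sample is denoted by $\E$. The norms of $L^1(\rho_X)$ and $L^2(\rho_X)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$.

Assume that $P(y-Au)^2$ has a minimizer $u_\rho\in B$. With $\Phi(u)=\|u\|^q/q$, put
\[
u_z^\lambda=\arg\min_{u\in B}\{P_m(y-Au)^2+\lambda\Phi(u)\},\qquad
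u_\rho^\lambda=\arg\min_{u\in B}\{P(y-Au)^2+\lambda\Phi(u)\}.
\]
For deterministic $\lambda>0$, the approximation, sample and total errors are
\[
\cD(\lambda)=\|u_\rho^\lambda-u_\rho\|,\quad
\cS_m(\lambda)=(\E\|u_z^\lambda-u_\rho^\lambda\|^q)^{1/q},\quad
\cR_m(\lambda)=(\E\|u_z^\lambda-u_\rho\|^q)^{1/q}.
\]
The bounds of \cite{JR} hold at every confidence level and can be integrated to give bounds for these moments. Positive constants $c,C$ may depend on the problem but never on $m$ or $\lambda$. The symbol $\asymp$ denotes a two-sided bound with such constants.

\subsection{Definitions and basic results}

Let $J_q(u)\subset B^*$ be the subdifferential of $\Phi$ at $u$. Its elements have norm $\|u\|^{q-1}$.

\begin{dfn}
Let $1\le\tau\le2\le q$. The space $B$ is $q$-uniformly convex if there is $c_q>0$ such that, for all $u,h\in B$ and $j\in J_q(u)$,
\begin{equation}\label{convex}
\Phi(u+h)-\Phi(u)-\la{h,j}\ge c_q\|h\|^q.
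\end{equation}
It is $\tau$-smooth if the left side is always at most $C(\|u\|+\|h\|)^{q-\tau}\|h\|^\tau$.
\end{dfn}

Every space is $1$-smooth. Closed subspaces of $L^r$, $1<r<\infty$, are $q$-uniformly convex for $q\ge\max\{r,2\}$ and are $\min\{r,2\}$-smooth \cite{Xu,XR}. They include weighted $\ell^r$ spaces and the Sobolev spaces $W^{l,r}$ with their usual norms. Adding the inequalities for the two summands shows that $\ell^r\oplus_q\ell^q$ is $q$-uniformly convex and $r$-smooth for $1<r<2\le q$. We shall also use the following consequence of \eqref{convex}:
\begin{equation}\label{mono}
\la{u-u',j-j'}\ge2c_q\|u-u'\|^q\qquad(j\in J_q(u),\ j'\in J_q(u')).
\end{equation}

\begin{dfn}
The problem has complexity exponent $s$ if, for every $\varepsilon>0$, the set $\{Au:\|u\|\le1\}$ can be covered by $\exp(c_s\varepsilon^{-s})$ balls of radius $\varepsilon$ in $C(X)$.
\end{dfn}

In \cite{JR} this condition is placed on the functions $(y-Au_\rho^\lambda(x))Au(x)$ on $Z$. Comparison with $u_\rho$ gives $\|u_\rho^\lambda\|\le\|u_\rho\|$. With $k$ as in (A2) below, the supremum norm of such a function therefore lies between $M\|Au\|_\infty$ and $(M+k\|u_\rho\|)\|Au\|_\infty$. Thus the two conditions are equivalent.

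\subsection{Assumptions}

Throughout, $B$ is $q$-uniformly convex. The assumptions of \cite{JR} are the following, with their continuity hypothesis included in (A2).
\begin{itemize}
\item[(A1)] $B^*$ is isometric to a space of functions on $X$ with continuous point evaluations.
\item[(A2)] $(Au)(x)=\la{u,H_x}$, where $x\mapsto H_x\in B^*$ is continuous and $\|H_x\|\le k$.
\item[(A3)] $\cD(\lambda)\le c_\beta\lambda^\beta$ for some $\beta,c_\beta>0$.
\end{itemize}
We always assume (A2). The lower bounds do not need (A1) or (A3). The exponent $\theta$ is given by either of two conditions.
\begin{itemize}
\item[(G1)] $B$ is $\tau$-smooth, $1\le\tau\le2$, and $\theta=\tau/q$.
\item[(G2)] $B$ is a closed subspace of $L^r$, $1<r<\infty$, $q=\max\{r,2\}$, and $\theta=\min\{1,r/2,4/r\}$.
\end{itemize}
Condition (G1) always holds with $\theta=1/q$. The last condition is used only where stated.
\begin{itemize}
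\item[(N)] Either $q=2$, or the problem has a complexity exponent $s<2$ and $\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$ almost surely.
\end{itemize}

\section{Main Results}\label{sec3}

The first lower bound needs no complexity condition and no lower bound on the noise.

\begin{theorem}\label{thm1}
Assume (G1) or (G2). Put $\omega_m=m^{-1/2}$ if the problem has a complexity exponent $s<2$, and $\omega_m=m^{-1/q}$ otherwise. Then, for all $m\ge1$ and $\lambda>0$,
\[
\cD(\lambda)\le C\,\cR_m(\lambda)^\theta+C\Big(\frac{\omega_m^2\,\cR_m(\lambda)^2}{\lambda}\Big)^{1/q}.
\]
\end{theorem}

Under (N) the second term can be removed.

\begin{theorem}\label{thm2}
Assume (N), and (G1) or (G2). There are constants $C,C_0$ such that
\[
\cD(\lambda)\le C\,\cR_m(\lambda)^\theta\qquad\text{for all }m\ge1\text{ and }\lambda\ge C_0/m.
\]
\end{theorem}

Suppose that (A3) gives the true order of $\cD$. In this range of $\lambda$, the conclusion $O(\lambda^\beta)$ of \cite{JR} can then be improved at most to $O(\lambda^{\beta/\theta})$. The next theorem shows that improvements arbitrarily close to this occur.

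\begin{theorem}\label{thm3}
Consider one of the following cases:
\begin{itemize}
\item[(I)] $B=\ell^r$, $q=r>4$ and $\theta=4/r$;
\item[(II)] $B=\ell^r$, $1<r<2$, $q=2$ and $\theta=r/2$;
\item[(III)] $B=\ell^r\oplus_q\ell^q$, $1<r<2\le q$ and $\theta=r/q$.
\end{itemize}
For every $\theta'\in(\theta,1)$ there is a problem on $B$ that satisfies (A1)--(A3), has a complexity exponent $s<2$, and has $y=(Au_\rho)(x)+\xi$ with an independent random sign $\xi$, for which the following holds. There are $\alpha>0$ and deterministic $\lambda_m\asymp m^{-1/2}$ such that $\cD(\lambda)\ge c\lambda^{\theta'\alpha}$ for $0<\lambda\le1$ and, for all large $m$,
\[
\cR_m(\lambda_m)\le C\lambda_m^{\alpha},\qquad
\inf_{\lambda>0}\{\cD(\lambda)+\cS_m(\lambda)\}\ge c\lambda_m^{\theta'\alpha}.
\]
\end{theorem}

In these examples $\cR_m(\lambda_m)=O(\lambda_m^{\beta/\theta'})$ for every $\beta$ admissible in (A3). No estimate of the two terms in \eqref{split} can establish the true rate, whatever parameter it uses. Letting $r\downarrow1$ in case (III) shows that $1/q$ is the best exponent valid for all $q$-uniformly convex spaces.

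\begin{cor}\label{cor}
Let $1<r<\infty$ and $q=\max\{r,2\}$. The following statement holds if and only if $2\le r\le4$: for every problem on $\ell^r$ that satisfies (N), there are $C,C_0$ with
\[
\cR_m(\lambda)\le\cD(\lambda)+\cS_m(\lambda)\le C\,\cR_m(\lambda)\qquad(m\ge1,\ \lambda\ge C_0/m).
\]
For $2\le r\le4$ it also holds on every closed subspace of $L^r$.
\end{cor}

\section{Proofs}\label{sec4}

For the lower bounds we average the optimality condition over the sample. Lemma \ref{jensen} measures how far $J_q$ fails to commute with averaging, and it is the source of the threshold $r=4$. Lemmas \ref{basic} and \ref{mult} then give Theorem \ref{thm1}. Lemma \ref{tilt} reweights the samples so that the remaining term vanishes, which gives Theorem \ref{thm2}. Lemmas \ref{gmpt}--\ref{small} concern the examples.

\subsection{The lower bounds}

We write $\psi(v)=|v|^{r-1}\sgn v$ and abbreviate $\cR=\cR_m(\lambda)$.

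\begin{lemma}\label{jensen}
Assume (G1) or (G2). Let $U$ be a bounded random element of $B$ with mean $\bar u$, and let $j_U\in J_q(U)$ be measurable. Suppose that $\|\bar u\|\le K$ and $\delta:=(\E\|U-\bar u\|^q)^{1/q}\le K$. Then, for all $h\in B$ and $j\in J_q(\bar u+h)$,
\[
\la{h,j-\E j_U}\ge c\|h\|^q-C\delta^{q\theta},
\]
where $c,C$ depend only on $B$ and $K$.
\end{lemma}

\begin{proof}
Put $V=U-\bar u$ and first assume (G1). By convexity,
\[
\tfrac12\la{h,j_U}\le\Phi(U+h/2)-\Phi(U)\le\tfrac12\Phi(\bar u+2V)+\tfrac12\Phi(\bar u+h)-\Phi(U).
\]
Since $\E\Phi(U)\ge\Phi(\bar u)$, it follows that
\[
\la{h,\E j_U}\le[\E\Phi(\bar u+2V)-\Phi(\bar u)]+[\Phi(\bar u+h)-\Phi(\bar u)].
\]
By smoothness and $\E V=0$, the first bracket is at most $C\delta^\tau$. By \eqref{convex}, the second is at most $\la{h,j}-c_q\|h\|^q$. This proves the claim under (G1), and hence under (G2) for $r\le2$.

Now assume (G2) with $r>2$, so that $\la{h,J_q(u)}=\int\psi(u)h$. For real numbers $a,h,v$ we have the standard inequality
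\[
(\psi(a+h)-\psi(a))h\ge c|a|^{r-2}h^2+2c|h|^r.
\]
Let $\Delta=\psi(a+v)-\psi(a)-\psi'(a)v$. If $|v|<|a|/2$, Taylor's formula gives $|\Delta|\le C|a|^{r-3}v^2$, so $|\Delta h|\le c|a|^{r-2}h^2+C|a|^{r-4}v^4$. Otherwise $|\Delta|\le C|v|^{r-1}$, so $|\Delta h|\le c|h|^r+C|v|^r$. Therefore
\[
(\psi(a+h)-\psi(a+v)+\psi'(a)v)h\ge c|h|^r-C|v|^r-C\mathbf 1_{\{|v|<|a|/2\}}|a|^{r-4}v^4.
\]
Apply this pointwise with $a=\bar u$ and $v=V$, integrate, and take expectations. The term containing $\psi'$ vanishes because $\E V=0$. If $r\le4$, the last term is pointwise at most $C|v|^r$ in modulus, and the total loss is $C\delta^r$. If $r>4$, H\"older's inequality bounds its contribution by $C\|\bar u\|^{r-4}\E\|V\|^4$, and the total loss is $C\delta^4$.
\end{proof}

Put $\xi=y-(Au_\rho)(x)$ and $e=u_z^\lambda-u_\rho$. Minimality of $u_\rho$ gives $P(\xi Ah)=0$ for all $h\in B$. The optimality conditions (cf.\ \cite[Lemma 5]{JR}) provide $j_z\in J_q(u_z^\lambda)$ and $j_\rho\in J_q(u_\rho^\lambda)$ with
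\begin{equation}\label{opt}
\tfrac\lambda2\la{h,j_z}=P_m[(\xi-Ae)Ah],\qquad
\tfrac\lambda2\la{h,j_\rho}=P[A(u_\rho-u_\rho^\lambda)\,Ah].
\end{equation}
Comparison with $0$ shows that $\Phi(u_z^\lambda)\le M^2/\lambda$. By \eqref{mono}, \eqref{opt} and (A2), both $u_z^\lambda$ and $j_z$ are continuous in $z$, so the expectations below exist. Define a random element $Y=Y_1-Y_2$ of $B^*$ by
\[
Y_1(h)=P_m(\xi Ah),\qquad Y_2(h)=(P_m-P)(Ae\,Ah).
\]
A \emph{weight} is a measurable function $\nu$ of the sample with $0\le\nu\le2$ and $\E\nu=1$.

\begin{lemma}\label{basic}
Assume (G1) or (G2), and $\cR\le1$. Let $\nu$ be a weight and $h=u_\rho^\lambda-\E[\nu u_z^\lambda]$. Then $\cD(\lambda)\le\|h\|+2\cR$ and
\[
\|Ah\|_2^2+c\lambda\|h\|^q\le C\lambda\cR^{q\theta}-\E[\nu Y(h)].
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|\E[\nu e]\|\le2\cR$. Subtracting the equations in \eqref{opt} gives
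\[
P[A(u_\rho^\lambda-u_z^\lambda)\,Ah]+\tfrac\lambda2\la{h,j_\rho-j_z}=-Y(h).
\]
Multiply by $\nu$ and take expectations. The first term becomes $\|Ah\|_2^2$. For the second, apply Lemma \ref{jensen} to $U=u_z^\lambda$ under the probability measure $\nu\,d\rho^m$. Here $\delta\le4\cR$, and we may take $K=\|u_\rho\|+4$.
\end{proof}

\begin{lemma}\label{mult}
For every bounded measurable function $f$ on $X$,
\[
\big(\E\|(P_m-P)(fH)\|^2\big)^{1/2}\le C\omega_m\|f\|_2.
\]
\end{lemma}

\begin{proof}
By symmetrization it suffices to prove, for fixed $x_i$, real $f_i$ and independent random signs $\varepsilon_i$, that
\[
\Big(\E\Big\|\sum_{i\le m}\varepsilon_if_iH_{x_i}\Big\|^2\Big)^{1/2}\le C\omega_m\sqrt m\,\Big(\sum_{i\le m}f_i^2\Big)^{1/2}.
\]
The dual of a $q$-uniformly convex space has type $q'=q/(q-1)$ \cite[Section 1.e]{LiT}. Hence the left side is at most $Ck(\sum|f_i|^{q'})^{1/q'}$, and H\"older's inequality gives the claim with $\omega_m=m^{-1/q}$.

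The process $u\mapsto\sum\varepsilon_if_i(Au)(x_i)$ is sub-Gaussian for the distance $(\sum f_i^2)^{1/2}\|Au-Au'\|_\infty$. If $s<2$, Dudley's entropy integral \cite[Chapter 11]{LeT} converges, which gives the claim with $\omega_m=m^{-1/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Since $\cD(\lambda)\le2\|u_\rho\|$, we may assume $\cR\le1$. Take $\nu=1$ in Lemma \ref{basic}. The vector $h$ is deterministic, so $\E Y_1(h)=0$. By Lemma \ref{mult} and the Cauchy--Schwarz inequality,
\[
|\E Y_2(h)|\le C\omega_m\cR\|Ah\|_2\le\|Ah\|_2^2+C\omega_m^2\cR^2.
\]
Thus $\|h\|^q\le C\cR^{q\theta}+C\omega_m^2\cR^2/\lambda$, and the theorem follows.
\end{proof}

\begin{lemma}\label{tilt}
Suppose that $s<2$ and $\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$. There are $c_0\in(0,1)$ and $C_0$ such that, if $\cR\le c_0$ and $m\lambda\ge C_0$, then $\E[\nu Y]=0$ for some weight $\nu$.
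\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{dom}
\E|Y_1(h)|\ge4\,\E|Y_2(h)|\qquad\text{for every }h\in B.
\end{equation}
Let $f=Ah$. Choose $T\ge0$ with $\rho_X(|f|>T)\le1/m\le\rho_X(|f|\ge T)$, and put
\[
f_1=f\mathbf 1_{\{|f|>T\}},\qquad f_2=f-f_1,\qquad Q=\|f_1\|_1+m^{-1/2}\|f_2\|_2.
\]

\emph{Lower bound for $Y_1$.} Let $W=(\sum_if(x_i)^2)^{1/2}$. We claim that $\E W\ge cmQ$. This is a special case of an inequality of Johnson and Schechtman \cite{JS}, and we include the short proof. From $W\ge\max_i|f(x_i)|$ we get
\[
\E W\ge T/2,\qquad \E W\ge m\|f_1\|_1(1-1/m)^{m-1}\ge m\|f_1\|_1/3.
\]
The variable $V=\sum_if_2(x_i)^2$ has mean $m\|f_2\|_2^2$ and satisfies $\E V^2\le(\E V)^2+T^2\E V$. If $\E V\le T^2$, then $(\E V)^{1/2}\le2\E W$. Otherwise, H\"older's inequality $(\E V)^3\le(\E V^{1/2})^2\,\E V^2$ gives $\E W\ge(\E V/2)^{1/2}$. The claim follows.

Given the $x_i$, let $y_i'$ be independent copies of the $y_i$. Since $|y_i-y_i'|\le2M$, the conditional mean of $|y_i-y_i'|$ is at least $\sigma_0^2/M$. These differences are conditionally independent and symmetric, so the inequalities of Khintchine and Jensen give
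\begin{equation}\label{y1}
\E|Y_1(h)|\ge\frac1{2m}\E\Big|\sum_i(y_i-y_i')f(x_i)\Big|\ge\frac cm\E W\ge cQ.
\end{equation}

\emph{Upper bound for $Y_2$.} Let $z'$ be obtained from $z$ by replacing $z_i$ with an independent copy. Subtract the first equations in \eqref{opt} for $z$ and $z'$, tested on $u_z^\lambda-u_{z'}^\lambda$. By \eqref{mono},
\[
\lambda c_q\|u_z^\lambda-u_{z'}^\lambda\|^{q-1}\le\frac{2k}m\big(M+k\|u_{z'}^\lambda\|\big).
\]
As $z'$ is independent of $z_i$ and $\cR\le1$, we obtain $\E[\|e\|\mid z_i]\le\cR+C(m\lambda)^{-1/(q-1)}$. Moreover,
\[
|Y_2(h)|\le k\|e\|(P_m|f_1|+P|f_1|)+\|e\|\,\|(P_m-P)(f_2H)\|.
\]
Use the conditional bound in the first term and Lemma \ref{mult} in the second. This gives
\[
\E|Y_2(h)|\le C\big(\cR+(m\lambda)^{-1/(q-1)}\big)Q.
\]
Together with \eqref{y1}, this proves \eqref{dom} for small $c_0$ and large $C_0$.

\emph{Choice of the weight.} The weights form a weakly compact convex subset of $L^2(\rho^m)$. Their image under $\nu\mapsto\E[\nu Y]$ is therefore a closed convex subset of $B^*$. Suppose that it does not contain $0$. Since $B$ is reflexive, there is then $h\in B$ with $\E[\nu Y(h)]>0$ for all weights. Let $S=\sgn Y(h)$ and take the weight $\nu=1-(S-\E S)/2$. Using $\E Y_1(h)=0$ and \eqref{dom}, we get
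\[
\E[\nu Y(h)]\le\tfrac32|\E Y(h)|-\tfrac12\E|Y(h)|\le2\E|Y_2(h)|-\tfrac12\E|Y_1(h)|\le0,
\]
a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Since $\cD$ is bounded, we may assume that $\cR$ is below any fixed positive constant. If $q=2$ and $m\lambda\ge1$, the second term in Theorem \ref{thm1} is at most $C\cR$. In the other case of (N), use the weight from Lemma \ref{tilt} in Lemma \ref{basic}.
\end{proof}

\subsection{The examples}

The idea is as follows. When $\lambda\asymp m^{-1/2}$, the noise perturbs very weakly observed coordinates by an amount that does not depend on $m$. Since $\psi$ is nonlinear, this shifts their average from a value $a$ to a value $b$. We place the target at $b$. The population solution lacks the shift. It compensates by moving a much longer distance in a direction along which the penalty is flat.

Fix a small $\gamma\in(0,1/8)$; the required smallness depends only on $r,q,\theta'$. The coordinates are divided into blocks $n\ge n_0$, where $n_0$ is large. The quantities below depend on $n$, but we usually omit the index. Put
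\[
d=2^n,\quad\eta=d^{-\gamma^2},\quad\mu=d^{-\gamma^3},\quad
a=\begin{cases}1&\text{in (I)},\\ \eta&\text{in (II), (III)},\end{cases}
\quad\sigma=a^{r-2}\eta.
\]
Let $F$ be the standard normal distribution function, let $g_i=F^{-1}(i/(d+1))$ for $1\le i\le d$, and let $\av$ denote the average over $i$. The distribution of the $g_i$ is symmetric, its distribution function is within $1/d$ of $F$, and its tails are at most twice the normal tails. Define
\[
b=\av\psi^{-1}(\psi(a)+\sigma g_i),\quad
\epsilon=\big(a^{r-2}(b-a)^2\big)^{1/q},\quad
\kappa=\frac{|b-a|}\epsilon,\quad
\mathbf f=(\kappa,-\kappa,1,-1).
\]

In case (I), Taylor expansion at $1$ and $(\psi^{-1})''(1)\ne0$ give $|b-a|\asymp\eta^2$. In the other cases $b/\eta\to\E\psi^{-1}(1+g)$ for a standard normal $g$. This limit exceeds $1$, because $\psi^{-1}(1+v)+\psi^{-1}(1-v)$ is strictly increasing in $v\ge0$ when $r<2$. Thus $b-a\asymp\eta$. In all cases, for large $n_0$,
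\[
b\asymp a,\qquad\epsilon\asymp\eta^\theta,\qquad\kappa\le1.
\]

\emph{The space.} Block $n$ of a vector $u$ is $u_n=(w_1,\dots,w_d;v_1,v_2,v_3)$, and we set $\Pi u_n=(\av w_i,v_1,v_2,v_3)\in\mathbb R^4$. Put $\tilde r=r$ in (I), (II) and $\tilde r=q$ in (III), and let
\[
\Sigma_1=\sum_n\mu\,(\av|w_i|^r+|v_1|^r),\qquad
\Sigma_2=\sum_n\mu\,(|v_2|^{\tilde r}+|v_3|^{\tilde r}).
\]
The norm is $(\Sigma_1+\Sigma_2)^{1/r}$ in (I), (II) and $(\Sigma_1^{q/r}+\Sigma_2)^{1/q}$ in (III). This space is isometric to the one in the theorem. Write $\tilde\psi(v)=|v|^{\tilde r-1}\sgn v$, and let $h_{n,i}$ be the first $d$ coordinates of $h_n$. Then
\begin{equation}\label{J}
\la{h,J_q(u)}=\sum_n\mu\Big\{\Omega\av\big(\psi(w_i)h_{n,i}\big)+\big(0,\Omega\psi(v_1),\tilde\Omega\tilde\psi(v_2),\tilde\Omega\tilde\psi(v_3)\big)\cdot\Pi h_n\Big\}.
\end{equation}
Here $\Omega=\tilde\Omega=\|u\|^{q-r}$ in (I), (II), while $\Omega=\Sigma_1^{q/r-1}$ and $\tilde\Omega=1$ in (III).

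\emph{The operator.} Let $\mathbf f_1,\mathbf f_2,\mathbf f_3$ be an orthonormal basis of $\mathbf f^\perp$. Block $n$ has $d+4$ functionals $\ell_\iota$, $\iota\in I_n$:
\[
\mu\,\mathbf f_l\cdot\Pi u_n\quad(l=1,2,3),\qquad
d^{\gamma-1/2}\,\mathbf f\cdot\Pi u_n,\qquad
\frac{\mu\sigma}d\,w_i\quad(1\le i\le d).
\]
We call the last $d$ of them \emph{weak}. Let $X=\{-1,1\}^{\mathbb N}$ with the uniform measure $\rho_X$. For $\iota\in I_n$, choose distinct Walsh functions $\chi_\iota$, each a product of distinct coordinates whose largest index is $n+2$. There are $2d$ such products. Define
\[
Au=\sum_\iota\ell_\iota(u)\chi_\iota,\qquad\text{so that}\qquad\|Au\|_2^2=\sum_\iota\ell_\iota(u)^2.
\]

\emph{The data.} Block $n$ of $u_\rho$ is $(b,\dots,b;a,v_0,v_0)$, where $v_0=1$ in (II) and $v_0=0$ otherwise. This vector belongs to $B$ because $\sum_n\mu<\infty$. The factors $\Omega,\tilde\Omega$ are continuous in $u$ and positive at $u_\rho$. Let $y=(Au_\rho)(x)+\xi$, with an independent random sign $\xi$.

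\medskip
We record two estimates. Give each $w_i$ the mass $\mu/d$ and each $v_l$ the mass $\mu$. Let $\|\cdot\|_0$ be the $L^{r_0}$ norm for this finite measure, where $r_0=\min\{r,2\}$, and let $r_*=r_0/(r_0-1)$. Then $\|u\|_0\le C\|u\|$, and H\"older's inequality gives
\begin{equation}\label{B1}
\sum_{\iota\in I_n}|\ell_\iota(u)|\le C\mu\big(\av|w_i|+|v_1|+|v_2|+|v_3|\big)\le C\mu^{1/r_*}\|u\|_0.
\end{equation}
The weak functionals contribute at most $\sigma\|u\|_0$ to this sum. Next, let $\mathbf v\in\mathbb R^4$. Decomposing $\Pi h_n$ along $\mathbf f$ and $\mathbf f^\perp$ gives
\begin{equation}\label{B2}
\mu|\mathbf v\cdot\Pi h_n|\le
\begin{cases}2d^{1/2-\gamma}|\mathbf v|\,\|Ah\|_2&\text{always},\\ |\mathbf v|\,\|Ah\|_2&\text{if }\mathbf v\perp\mathbf f.\end{cases}
\end{equation}

We also need two results of Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann. The type 2 constant of $E^*$ that appears in their statements is bounded in terms of $K$.

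\begin{lemma}[{\cite[Lemma 1 and Theorem 2]{GMPT}}]\label{gmpt}
Let $E$ be a Banach space in which
\[
\|\tfrac{u+v}2\|^2+K^{-2}\|\tfrac{u-v}2\|^2\le\tfrac12(\|u\|^2+\|v\|^2)\qquad(u,v\in E).
\]
Let $\phi_1,\dots,\phi_m\in E^*$, $m\ge2$, have norm at most $L$. The following hold with $C=C(K)$.
\begin{itemize}
\item[(i)] A subset of the unit ball that is $\varepsilon$-separated for $\max_i|\la{\cdot,\phi_i}|$ has at most $\exp(CL^2\varepsilon^{-2}\log m)$ elements.
\item[(ii)] If the $\phi_i$ are i.i.d.\ and $\E\la{u,\phi_1}^2\le\|u\|^2$ for all $u$, then, with $\Delta=CL\sqrt{(\log m)/m}$,
\[
\E\sup_{\|u\|\le1}\Big|\frac1m\sum_i\la{u,\phi_i}^2-\E\la{u,\phi_1}^2\Big|\le\Delta^2+\Delta.
\]
\end{itemize}
\end{lemma}

The space $L^{r_0}$ satisfies the hypothesis with a constant $K\ge1$ that depends only on $r_0$.

\begin{lemma}\label{hyp}
The problem satisfies (A1)--(A3) and has a complexity exponent $s<2$. The operator $A$ is injective, and $u_\rho$ is the unique minimizer of the risk.
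\end{lemma}

\begin{proof}
The functionals $\ell_\iota$ separate points, which proves the last two claims. The sequence space $B^*$ can be realized as functions supported on a countable subset of $X$, which gives (A1). By \eqref{B1}, the series $H_x=\sum_n\sum_{\iota\in I_n}\chi_\iota(x)\ell_\iota$ converges uniformly in $B^*$. This gives (A2) and the boundedness of $y$.

Let $\varepsilon$ be small and $L=\log(1/\varepsilon)$. By \eqref{B1}, the blocks $n>CL$ together contribute at most $\varepsilon/2$ to $\|Au\|_\infty$ on the unit ball. We cover each remaining block with accuracy $c\varepsilon/L$. Its four non-weak functionals contribute $O(L)$ to the logarithm of the covering number. Its weak part has rank $d$ and is determined by its values at $2^{n+2}$ points. We have $\sigma=d^{-\gamma'}$ for some $\gamma'>0$. By the volume bound and Lemma \ref{gmpt}(i), the weak part therefore contributes at most
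\[
CL^3\min\{d,\ d^{-2\gamma'}\varepsilon^{-2}\}\le CL^3\varepsilon^{-2/(1+2\gamma')}.
\]
Hence every $s>2/(1+2\gamma')$ is a complexity exponent.

Finally let $h=u_\rho^\lambda-u_\rho$, so that $\|h\|\le2\|u_\rho\|$. Comparison with $u_\rho$ and \eqref{convex} give
\begin{equation}\label{energy}
\|Ah\|_2^2+c_q\lambda\|h\|^q\le\lambda|\la{h,J_q(u_\rho)}|\le C\lambda\sum_n\mu|\Pi h_n|\le C\lambda.
\end{equation}
For $\lambda\le1$, estimate the sum by \eqref{B2} when $d\le1/\lambda$ and by \eqref{B1} otherwise. It is at most $C\lambda^{\gamma-1/2}\|Ah\|_2+C\lambda^{\gamma^3/r_*}$. Young's inequality now gives $\|h\|^q\le C(\lambda^{2\gamma}+\lambda^{\gamma^3/r_*})$. Since $\cD$ is bounded, (A3) follows.
\end{proof}

\begin{lemma}\label{pop}
Let $\beta_1=(1+4\gamma)(\theta+\gamma)\gamma^2$. Then $\cD(\lambda)\ge c\min\{\lambda,1\}^{\beta_1}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
By \eqref{opt}, $\frac\lambda2\|u_\rho^\lambda\|^{q-1}\le k^2\cD(\lambda)$. As $u_\rho\ne0$, this gives
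\begin{equation}\label{sat}
\cD(\lambda)\ge c\min\{\lambda,1\}.
\end{equation}
It therefore suffices to treat small $\lambda$. Then $\Omega,\tilde\Omega\asymp1$ at $u_\rho^\lambda$, by (A3).

Choose the block with $\lambda^{-1-4\gamma}\le d<2\lambda^{-1-4\gamma}$. The population functional is invariant under permutations of its coordinates $w_i$. By uniqueness, this block of $u_\rho^\lambda$ has the form $(w,\dots,w;v_1,v_2,v_3)$. Put $\mathbf e=(w-b,v_1-a,v_2-v_0,v_3-v_0)$. Suppose that $|\mathbf e|\le c_1\epsilon$, for a small constant $c_1\le1/5$.

By \eqref{energy}, the component of $\mathbf e$ in $\mathbf f^\perp$ has length at most $C\lambda^{1/2}/\mu=o(|b-a|)$. The first two entries of its component along $\mathbf f$ have modulus at most $c_1\epsilon\kappa=c_1|b-a|$. Hence
\[
|w-b|\le|b-a|/4,\qquad|v_1-a|\le|b-a|/4,\qquad|w-v_1|\ge|b-a|/2.
\]
Between $w$ and $v_1$ we have $\psi'\ge ca^{r-2}$: both points are near $1$ in (I), and both are $O(\eta)$ in the other cases. Therefore
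\[
\kappa|\psi(w)-\psi(v_1)|\ge c\epsilon^{q-1},\qquad
|\tilde\psi(v_2)-\tilde\psi(v_3)|\le C(c_1\epsilon)^{q-1},
\]
with $c,C$ independent of $c_1$. The second bound uses $v_0=0$ and $\tilde r=q$ in (I), (III), and $v_0=1$ and $q=2$ in (II).

Let $h$ equal $(\kappa,\dots,\kappa;-\kappa,1,-1)$ in this block and $0$ elsewhere. For small $c_1$, formula \eqref{J} gives
\[
|\la{h,J_q(u_\rho^\lambda)}|\ge c\mu\epsilon^{q-1}\ge c\lambda^{2q\gamma^2}.
\]
On the other hand, $\Pi h_n=\mathbf f$, so the first three functionals of the block vanish on $h$. Thus \eqref{opt} gives
\[
|\la{h,J_q(u_\rho^\lambda)}|\le C\lambda^{-1}(d^{2\gamma-1}+d^{-1})\le C\lambda^\gamma.
\]
For $2q\gamma<1$ and small $\lambda$ these bounds contradict each other. Hence $|\mathbf e|>c_1\epsilon$, and \eqref{B1} gives $\cD(\lambda)\ge c\mu\epsilon\ge c\lambda^{\beta_1}$.
\end{proof}

We turn to the estimator. Let $m$ be large and $t=m^{-1/2}$. We call a quantity \emph{negligible} if it is $O(t^{c\gamma})$, where the exponent $c>0$ depends only on $r$ and $q$. The symbol $\Lambda$ stands for a factor $C(\log m)^C$ that may change from line to line. The blocks are divided into four groups:
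\[
\begin{array}{llll}
\text{low:}&d\le t^{-1+\gamma},&\qquad\text{middle:}&t^{-1+\gamma}<d\le t^{-1-\gamma},\\
\text{high:}&t^{-1-\gamma}<d\le t^{-1/\gamma^2},&\qquad\text{tail:}&d>t^{-1/\gamma^2}.
\end{array}
\]
There are $O(\log m)$ blocks outside the tail. Define
\[
G_\iota=\sqrt m\,P_m(\xi\chi_\iota),\qquad
\zeta=\sum_\iota G_\iota\ell_\iota\in B^*,\qquad
N(h)^2=\|Ah\|_2^2+t\|h\|_0^2.
\]
Then $P_m(\xi Ah)=t\zeta(h)$. In each block, let $G_1,\dots,G_d$ be the variables that belong to the weak functionals. Let $(\tilde g_i)$ be the rearrangement of $(g_i)$ in the same order as $(G_i)$, with ties broken by the index.

\begin{lemma}\label{good}
Each moment of $\|\zeta\|$ is bounded uniformly in $m$. There is an event $\Gamma$, whose complement has negligible probability, on which the following hold.
\begin{itemize}
\item[(a)] $|G_\iota|\le\log m$ outside the tail.
\item[(b)] The tail part of $\zeta$ has negligible norm, and $\|\zeta\|\le\Lambda$.
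\item[(c)] $\av|G_i-\tilde g_i|\le t^{1/8}$ in all middle and high blocks.
\item[(d)] $|(P_m-P)(Au\,Ah)|\le t^{1/4}N(u)N(h)$ for all $u,h\in B$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $G_\iota$ is a normalized sum of $m$ independent signs. Hoeffding's inequality and a union bound over at most $4t^{-1/\gamma^2}$ indices give (a).

By H\"older's inequality, block $n$ of $\zeta$ has norm at most
\[
C\mu^{1/r_*}\Big[(\av|G_i|^{r_*})^{1/r_*}+\sum_{\iota\in I_n\text{ not weak}}|G_\iota|\Big].
\]
The moments of the bracket are bounded uniformly in $n$ and $m$, by Khintchine's inequality. Summation over $n$ proves the first assertion. In the tail $\mu\le t^\gamma$, so the tail part has mean norm $O(t^{\gamma/r_*})$. Markov's inequality and (a) now give (b).

For $\iota\ne\iota'$, the signs $\xi\chi_\iota$ and $\xi\chi_{\iota'}$ are centered and uncorrelated, hence independent. Thus the $G_\iota$ are pairwise independent. Let $F_m$ be their common distribution function, and let $\hat F$ and $F_g$ be the empirical distribution functions of $(G_i)$ and $(g_i)$. Pairwise independence, the Berry--Esseen theorem and the bound $|F_g-F|\le1/d$, each combined with the sub-Gaussian tail bounds, give
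\[
\E|\hat F(v)-F_m(v)|+|F_m(v)-F(v)|+|F(v)-F_g(v)|\le C(d^{-1/2}+m^{-1/4})\exp(-v^2/4).
\]
Since $\av|G_i-\tilde g_i|=\int|\hat F-F_g|$, its mean is $O(t^{3/8})$ in the middle and high blocks. Markov's inequality and a union bound give (c).

The norm $N$ on $L^{r_0}$ satisfies the hypothesis of Lemma \ref{gmpt} with $K$ independent of $t$, because both summands of $N^2$ do. By \eqref{B1}, $|Ah(x)|\le Ct^{-1/2}N(h)$. Part (ii) of that lemma gives
\[
\E\sup_{N(h)\le1}|(P_m-P)(Ah)^2|\le C\sqrt{t\log m}.
\]
Markov's inequality and polarization give (d).
\end{proof}

Recall that $e=u_z^\lambda-u_\rho$. Comparison with $u_\rho$ gives
\begin{equation}\label{apriori}
P_m(Ae)^2+\lambda\Phi(u_z^\lambda)\le2t\zeta(e)+\lambda\Phi(u_\rho).
\end{equation}
Suppose that $\Gamma$ occurs, $\lambda\le Ct$ and $\|e\|\le\Lambda$. Then \eqref{apriori}, (b) and (d) give $N(e)^2\le\Lambda t$. Inserting this and (d) in \eqref{opt}, we obtain for all $h\in B$
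\begin{equation}\label{near}
\Big|\frac\lambda{2t}\la{h,J_q(u_z^\lambda)}+\frac1tP(Ae\,Ah)-\zeta(h)\Big|\le\Lambda t^{-1/4}\|Ah\|_2+\Lambda t^{1/4}\|h\|.
\end{equation}

\begin{lemma}\label{upper}
Let $\alpha=(1-2\gamma)\gamma^2$. There are deterministic $\lambda_m\asymp t$ with $\cR_m(\lambda_m)\le Ct^\alpha$.
\end{lemma}

\begin{proof}
We construct an approximate solution $u^*$ of the optimality condition. It agrees with $u_\rho$ except in the coordinates $w_i$ of the middle and high blocks. Put $K_n=\mu\sigma^2/(td)$. Let $K_n'=K_n$ in middle blocks and $K_n'=0$ in high blocks. Define $w_i^*$ and $\varphi_n\in\mathbb R$ by
\begin{equation}\label{cand}
K_n'(w_i^*-b)+\psi(w_i^*)=\varphi_n+\sigma\tilde g_i,\qquad\av w_i^*=b.
\end{equation}
The left side of the first equation is an increasing homeomorphism of $\mathbb R$ in $w_i^*$, so there is a unique solution. In high blocks $\varphi_n=\psi(a)$, by the definition of $b$.

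We have $|\tilde g_i|\le\log m$, and $b$ lies between the smallest and the largest $w_i^*$. Hence
\[
|\varphi_n-\psi(b)|\le\sigma\log m,\qquad|\psi(w_i^*)-\psi(b)|\le2\sigma\log m.
\]
It follows that $|w_i^*-b|\le\Lambda\eta$. Indeed, in (I) we have $|\psi(w)-\psi(b)|\ge c|w-b|$ for all $w$, and in the other cases $|\psi(w_i^*)|\le\Lambda\eta^{r-1}$. Thus $e^*=u^*-u_\rho$ satisfies
\begin{equation}\label{estar}
\|e^*\|\le\Lambda t^{(1-\gamma)\gamma^2},\qquad\Pi e_n^*=0\quad\text{for all }n.
\end{equation}
The sample affects $u^*$ only by permuting the $w_i^*$ within blocks. Therefore $\lambda_m:=2t/\Omega(u^*)$ is deterministic, and $\lambda_m\asymp t$ by \eqref{estar}.

Consider the residual
\[
\Theta(h)=\frac{\lambda_m}{2t}\la{h,J_q(u^*)}+\frac1tP(Ae^*Ah)-\zeta(h).
\]
By \eqref{J} and \eqref{estar}, block $n$ contributes
\begin{align*}
&\mu\av\big[(\psi(w_i^*)+K_n(w_i^*-b)-\sigma G_i)h_{n,i}\big]\\
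&\qquad+\mu\,(0,\psi(a),v_0,v_0)\cdot\Pi h_n-\sum_{\iota\in I_n\text{ not weak}}G_\iota\ell_\iota(h).
\end{align*}
We estimate this on $\Gamma$. Outside the tail, the last sum is at most $\Lambda\|Ah\|_2$ in modulus, by (a). The other terms are treated as follows.

\emph{Low blocks.} Here $w_i^*=b$. The term containing the $G_i$ is at most $\sqrt d\,(\log m)\|Ah\|_2$, by the Cauchy--Schwarz inequality. The rest is $\mu(\psi(b),\psi(a),v_0,v_0)\cdot\Pi h_n$. By \eqref{B2}, their sum is at most $\Lambda t^{-(1-\gamma)/2}\|Ah\|_2$ in modulus.

\emph{Middle blocks.} By \eqref{cand}, the terms equal
\[
\mu\,(\varphi_n,\psi(a),v_0,v_0)\cdot\Pi h_n+\mu\sigma\av[(\tilde g_i-G_i)h_{n,i}].
\]
Since $d^{1/2-\gamma}\le t^{-(1-\gamma)/2}$, estimate \eqref{B2} bounds the first by $\Lambda t^{-(1-\gamma)/2}\|Ah\|_2$. By (a), (c) and H\"older's inequality, the second is bounded by $\Lambda t^{1/(8r_*)}\|h\|$.

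\emph{High blocks.} The same two terms occur, and the second is estimated as before. Now $\varphi_n=\psi(a)$, so the vector in the first is orthogonal to $\mathbf f$. By \eqref{B2}, that term is bounded by $C\|Ah\|_2$. There is also the term $\mu K_n\av[(w_i^*-b)h_{n,i}]$. It is bounded by $\Lambda t^\gamma\|h\|$, because $K_n\le t^\gamma$.

\emph{Tail blocks.} Here $u_n^*$ equals the block of $u_\rho$. By \eqref{B1} and (b), the whole contribution of the tail is a negligible multiple of $\|h\|$.

Summing over the blocks, we find a negligible $\delta$ with
\[
|\Theta(h)|\le\Lambda t^{-(1-\gamma)/2}\|Ah\|_2+\delta\|h\|.
\]
Now take $\lambda=\lambda_m$. By \eqref{apriori}, $\|e\|\le C(1+\|\zeta\|)$ for every sample, so \eqref{near} holds on $\Gamma$. Put $h=u_z^{\lambda_m}-u^*$, subtract $\Theta(h)$ from the expression in \eqref{near}, and use \eqref{mono}. This gives
\[
c\|h\|^q+\frac1t\|Ah\|_2^2\le\Lambda t^{-(1-\gamma)/2}\|Ah\|_2+(\delta+\Lambda t^{1/4})\|h\|.
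\]
The first term on the right is at most $t^{-1}\|Ah\|_2^2+\Lambda t^\gamma$. Hence $\|h\|$ is negligible on $\Gamma$.

The complement of $\Gamma$ contributes a negligible amount to $\cR_m(\lambda_m)$, by the Cauchy--Schwarz inequality and $\E\|e\|^{2q}\le C$. Together with \eqref{estar}, this gives
\[
\cR_m(\lambda_m)\le\Lambda t^{(1-\gamma)\gamma^2}+Ct^{c\gamma}.
\]
The exponent $c$ does not depend on $\gamma$, so the lemma follows for $\gamma\le c$.
\end{proof}

\begin{lemma}\label{small}
For large $m$ and all $0<\lambda\le t^{1+\gamma}$, we have $\cR_m(\lambda)\ge1/2$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma$ occurs and $\|e\|\le1$. Let $h$ equal $(\tilde g_1,\dots,\tilde g_d;0,0,0)$ in the first high block and $0$ elsewhere. Then $\Pi h_n=0$, $\|h\|\le C$ and $\|Ah\|_2^2\le C/d\le Ct^{1+\gamma}$. By (c) and $\av g_i^2\to1$,
\[
\zeta(h)=\mu\sigma\av(G_i\tilde g_i)\ge\mu\sigma/2\ge ct^{2\gamma^2}.
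\]
On the other hand, \eqref{near} and $\|Ae\|_2^2\le\Lambda t$ give $\zeta(h)\le Ct^\gamma+\Lambda t^{\gamma/2}+\Lambda t^{1/4}$. For large $m$ this is impossible. Hence $\|e\|>1$ on $\Gamma$, whose probability tends to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Since $(1+\gamma)\beta_1/\alpha\to\theta$ as $\gamma\to0$, we may choose $\gamma$ so small that $(1+\gamma)\beta_1\le\theta'\alpha$. Lemma \ref{hyp} verifies the hypotheses. Lemma \ref{pop} gives the bound on $\cD$, and Lemma \ref{upper} gives the bound on $\cR_m(\lambda_m)$. If $\lambda\ge t^{1+\gamma}$, Lemma \ref{pop} gives $\cD(\lambda)\ge ct^{\theta'\alpha}$. For smaller $\lambda$, Lemma \ref{small} gives $\cD(\lambda)+\cS_m(\lambda)\ge\cR_m(\lambda)\ge1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The triangle inequality gives $\cR_m\le\cD+\cS_m\le2\cD+\cR_m$. For $2\le r\le4$, apply Theorem \ref{thm2} with $\theta=1$. For the other values of $r$, the problems in cases (I) and (II) of Theorem \ref{thm3} satisfy (N). For them, $m\lambda_m\to\infty$ and $\cD(\lambda_m)/\cR_m(\lambda_m)\to\infty$.
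\end{proof}

\section{Illustration}\label{sec5}

The numerical example of \cite{JR} has $\|u\|^3=\sum_ii^4|u_i|^3$ and $Au=\sum_iu_i\phi_i$, where $\phi_i$ is the Legendre polynomial of degree $i-1$. The design is uniform on $[-1,1]$, and $Au_\rho$ is a nonzero polynomial. The simulations there use Gaussian noise. To remain within the bounded setting, we take any bounded, centered, independent noise with positive variance.

For $\|u\|\le1$, H\"older's inequality gives
\[
\Big\|\sum_{i>n}u_i\phi_i\Big\|_\infty\le\sum_{i>n}|u_i|\le\Big(\sum_{i>n}i^{-2}\Big)^{2/3}\le n^{-2/3}.
\]
Covering the first $n\asymp\varepsilon^{-3/2}$ coordinates by the volume bound shows that every $s>3/2$ is a complexity exponent. Hence (N) holds. By orthogonality, the population equation in \eqref{opt} reads
\[
\frac{u_{\rho,i}-u_{\rho,i}^\lambda}{2i-1}=\frac\lambda2\,i^4\,|u_{\rho,i}^\lambda|\,u_{\rho,i}^\lambda.
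\]
Thus $|u_{\rho,i}^\lambda|\le|u_{\rho,i}|$, and $\cD(\lambda)\le C\lambda$ because $u_\rho$ has finite support. The proof of \eqref{sat} uses only $u_\rho\ne0$, so $\cD(\lambda)\asymp\lambda$ for $\lambda\le1$. Since $r=3$, Corollary \ref{cor} gives
\[
\cR_m(\lambda)\asymp\lambda+\cS_m(\lambda)\qquad(C_0/m\le\lambda\le1).
\]
For this example, the values $s=4$ and $\beta=1/3$ used in \cite{JR} can both be improved, but the splitting itself loses only a constant factor.

\section{Conclusion}

For the squared loss, under (N) and for $\lambda\ge C_0/m$, we have determined how far the error of Tikhonov regularization can fall below the approximation error. In subspaces of $L^r$ with $2\le r\le4$, it can do so only by a constant factor. For the other values of $r$, and for general $q$-uniformly convex spaces, the exponent of the rate can be multiplied by a factor arbitrarily close to $1/\theta$, and by no larger factor.

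The examples are instances of superefficiency, since their targets are matched to the noise level. Their exponent $\alpha$ becomes small as $\theta'$ approaches $\theta$, and their parameter $\lambda_m\asymp m^{-1/2}$ is smaller than the one proposed in \cite{JR}. We have not treated loss exponents $p\ne2$ or data-dependent parameters. We do not know whether the restriction $s<2$ can be removed from Theorem \ref{thm2} when $q>2$, or whether the exponent in (G1) is optimal when $\tau=2<q$.

\end{document}
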